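# A Short Proof of the Regret Bound for Trekking in Infrastructure-less Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Darak, Hanawal and Yadav proposed the TSN algorithm for opportunistic spectrum access (OSA) by an unknown number of secondary users (SUs). Their main theorem bounds its regret, with high probability, by an explicit constant. We give a short, self-contained proof with the same constants. It rests on a counting fact: when many SUs are badly placed, many channels are empty, so a randomly hopping SU is likely to settle. The bound holds for every run outside an event of probability $\delta$, and the same count gives the collision bound. The proof does not use the orthogonalization lemma of the original analysis, which we show to be false.

## I. Introduction

SUs in an infrastructure-less cognitive radio network must find the best channels and divide them among themselves without exchanging messages. Trekking for Static Networks (TSN) [1], [2] does this without estimating the number $U$ of SUs. Each SU hops at random over the $N$ channels until it transmits successfully, then hops cyclically to rank the channels, and finally climbs towards the best one. The main theorem of Kumar et al. [1, Theorem 1] states that, with probability at least $1-\delta$, the expected regret is at most

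$$U\,[\,T_{RH}+T_{SH}(1-U/N)+T_{TR}\,].$$

The three terms correspond to these three activities.

The original analysis bounds how long random hopping lasts and charges $U$ for each of its slots. We bound its cost directly. The contributions are the following.

1. We prove the theorem with its constants unchanged. One pigeonhole inequality replaces the computation of collision probabilities and gives the term $UT_{RH}$. The only inequalities imported are Ville's inequality and Hoeffding's lemma.
2. We track a single integer, the number of SUs that are not alone on a top channel. It bounds both regret and collisions run by run, so [1, Theorem 2] follows too.
3. The proof is complete. The original one depends on a false lemma (Remark 1), and its trekking lemma adds up waiting times without proving where the SUs stop.

The analysis and the pseudocode of [1] specify different listening times for trekking. Our result covers the times used in that analysis, as well as a choice that each SU can compute without knowing $U$ or the channel statistics. For the pseudocode's choice, which inserts raw estimates, the statement is false (Remark 2).

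Section II discusses earlier work and Section III fixes the model. Section IV contains the algorithm and the proof, and Section V concludes.

## II. Literature Review

Random access followed by cyclic hopping appears in Zhang et al. [3]. Rosenski, Shamir and Szlak [4] analyzed the related Musical Chairs routine. They obtained constant expected regret, conditioned on an event of high probability. Boursier and Perchet [5] survey the area.

The closest work is [1], which contains the only earlier argument for this theorem that we know of. We take from it the division into three costs and the factor $1-U/N$. Hanawal and Darak [6] give a bound of the same form for a model without primary users. Their random hopping term has order $N\log(N/\delta)$, so their result does not contain this one. Both papers explain informally why SUs on worse channels should wait longer. Our Lemma 3 turns that explanation into an invariant.

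More recently, Chakraborty et al. [7] bounded the expected duration of Musical Chairs by a drift argument, and Zhang, Combes and Yang [8] studied its error exponent. The first step of our Lemma 2 is the classical coupon collector bound, with the same one-slot success probability that underlies [7]. Its second step uses the standard maximal form of Hoeffding's inequality. We have not seen the charging argument of Lemma 1 elsewhere.

## III. Network Model

There are $N\ge2$ channels and $U\le N$ SUs. In each slot, channel $i$ is vacant with probability $\mu_i$, independently across slots and channels. For the analysis, label the channels so that

$$1\ge\mu_1>\dots>\mu_N>\theta>0,\qquad \mu_i-\mu_{i+1}\ge\epsilon>0 .$$

The numbers $\theta$ and $\epsilon$ are parameters of TSN. The condition on $\epsilon$ is implicit in [1], where an $\epsilon$-correct ranking is used as the true ranking. Channels $1,\dots,U$ are the *top* channels.

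In slot $t$, SU $u$ selects a channel $I_t^u$ and senses, without error, whether it is vacant. SUs that transmit on the same vacant channel collide. Let $C_t^u$ indicate a collision of SU $u$, and set

$$R_T=\sum_{t=1}^T\Big(\sum_{i=1}^U\mu_i-\sum_{u=1}^U\mu_{I_t^u}(1-C_t^u)\Big),\qquad C_T=\sum_{t=1}^T\sum_{u=1}^U C_t^u .$$

We bound these random variables at every outcome in an event of probability at least $1-\delta$. This also bounds their expectations conditioned on that event, which is the form of guarantee used in [1], [4], [6].

## IV. OSA in Static Network

### A. TSN Algorithm

Fix $\delta\in(0,1)$, and write $\eta=\delta/(3N)$ and $L=\ln(2N/\eta)=\ln(6N^2/\delta)$. Let $T_{RH}$ and $n$ be any integers with

$$T_{RH}\ge\frac{\ln\eta}{\ln\big(1-\theta(1-1/N)^{N-1}\big)},\qquad n\ge\frac{2L}{\epsilon^2},$$

and put

$$T_{SH}=Nn,\qquad K=\Big\lceil\frac{\ln(\eta/U)}{\ln(1-\theta)}\Big\rceil,\qquad T_{TR}=K\,\frac{N(N-1)}2 .$$

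These are the quantities of [1], where $\delta_1=\delta_2=\delta_3=\delta/3$ and $n$ is called $O_{min}$.

**Channel characterization (CC) phase.** This phase lasts $T_{CC}=T_{RH}+T_{SH}$ slots. An SU picks channels independently and uniformly until it is alone on a vacant channel. It is then *settled*, and in each later slot it advances one step along a fixed cyclic order of the channels, common to all SUs. At the end, each SU ranks the channels by their observed vacancy frequencies.

**Trekking phase.** Each SU labels the channels by its own ranking and *holds* the channel it used last.

- An SU that holds channel $1$ locks on it.
- An SU that holds channel $i\ge2$ listens on channel $i-1$ for up to $M_i=\sum_{j<i}N_j$ slots. In a vacant slot it senses for other SUs before transmitting.
- If it detects another SU, it stays silent, returns to channel $i$ and locks there permanently. If it detects none in the $M_i$ slots, it gives up channel $i$, holds channel $i-1$, and repeats.

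The listening times $N_j$ are fixed positive integers, common to all SUs. We need only

$$(1-\mu_j)^{N_j}\le\eta,\qquad N_j\le K. \tag{1}$$

This holds for $N_j=\lceil\ln(\eta/U)/\ln(1-\mu_j)\rceil$, read as $1$ if $\mu_j=1$. That is the choice from which [1, Lemma 3] derives $T_{TR}$. It also holds for $N_j=\lceil\ln\eta/\ln(1-\theta)\rceil$, which uses only parameters that the SUs already have.

### B. Analysis of TSN Algorithm

We use two standard facts.

- *Ville's inequality* [9]. A nonnegative supermartingale with $Z_0=1$ satisfies $\Pr(\sup_t Z_t\ge z)\le1/z$ for all $z>0$.
- *Hoeffding's lemma* [10]. If $X\in[0,1]$ has mean $\mu$, then $\mathbb E e^{\lambda(X-\mu)}\le e^{\lambda^2/8}$ for all real $\lambda$.

**Definition 1.** The *loss* $\ell_t$ is the number of SUs that are not alone on a top channel in slot $t$.

Exactly $U-\ell_t$ top channels carry a single SU, so slot $t$ adds at most $\ell_t$ to $R_T$. It also adds at most $\ell_t$ to $C_T$.

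Picture $N$ *seats*, one on each channel, which all advance along the cycle in every slot. A settled SU owns a seat and stays on it. Since an SU settles only when alone, no seat has two owners.

In Lemmas 1 and 2, let the hopping rule run forever; this changes nothing up to slot $T_{CC}$. Let $\tau$ be the slot in which the last SU settles. It is almost surely finite, since an unsettled SU settles with probability at least $\theta/N$ in every slot. From slot $\tau$ on, the SUs are on distinct seats.

**Lemma 1.** *With probability at least $1-U\eta$, we have $\sum_{t<\tau}\ell_t\le UT_{RH}$.*

**Proof:** Fix an SU $u$, and let $f_t$ be the number of channels selected by no other SU in slot $t$. The $U$ SUs cover at least $N-f_t$ channels, so at least $2(N-f_t)-U$ of them are alone. At most $N-U$ of these lone SUs are outside the top channels. Hence $U-\ell_t\ge\max(0,N-2f_t)\ge\frac UN(N-2f_t)$, that is,

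$$\ell_t\le\frac{2U}{N}f_t. \tag{2}$$

Put $q=1-\theta/N$. Given the past and the other SUs' selections in slot $t$, an unsettled $u$ stays unsettled with probability at most $1-\theta f_t/N\le q^{f_t}$. Therefore

$$Z_t=q^{-(f_1+\dots+f_t)}\,\mathbf 1\{u\text{ is unsettled after slot }t\}$$

is a supermartingale with $Z_0=1$. By Ville's inequality, with probability at least $1-U\eta$ we have $Z_t<1/\eta$ for every $t$ and every SU. Take $t=\tau-1$ and an SU that settles last. Then (2) gives

$$\sum_{t<\tau}\ell_t\le\frac{2U}N\cdot\frac{\ln\eta}{\ln q}.$$

It remains to compare constants, by checking that

$$q^{NT_{RH}/2}\le\eta. \tag{3}$$

This follows from $(1-\theta/N)^{N/2}+\theta(1-1/N)^{N-1}\le1$. The left side is convex in $\theta$ and equals $1$ at $\theta=0$, so it suffices to take $\theta=1$. There it equals $1$ for $N=2$, is below $0.99$ for $3\le N\le7$, and is at most $e^{-1/2}+(7/8)^7<1$ for $N\ge8$. ∎

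**Lemma 2.** *With probability at least $1-(N+1)\eta$, we have $\tau\le T_{CC}$ and every SU ranks the channels correctly.*

**Proof:** Let $c=\lfloor n/3\rfloor$. Since $n\ge2\ln24>6$, we have $c\ge n/4$.

*Settling.* While $m\ge1$ SUs are unsettled, a free seat now on channel $i$ is taken with probability

$$\mu_i\,\frac mN\Big(1-\frac1N\Big)^{m-1}\ge\frac{\mu_i}N,$$

because $m(1-1/N)^{m-1}$ is nondecreasing on $\{1,\dots,N\}$. As long as some SU is unsettled, some seat is free. Each seat visits every channel once in $N$ slots. Writing $\bar\mu=\frac1N\sum_i\mu_i$, a union bound over the seats gives

$$\Pr(\tau>T_{RH}+cN)\le N\,q^{T_{RH}}e^{-c\bar\mu}\le2\eta .$$

For $N=2$, the last step follows from (3). For $N\ge3$, the gaps give $\epsilon\le1/2$ and $\bar\mu\ge\epsilon\ge2\epsilon^2$, so $c\bar\mu\ge L$, which suffices. Outside this event, every SU observes every channel at least $n'=n-c\ge2n/3$ times by slot $T_{CC}$.

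*Ranking.* Fix an SU. It selects a channel before seeing the state of the slot, so its observations of the $N$ channels form independent i.i.d. Bernoulli sequences. Let $\hat\mu_{i,s}$ be the mean of its first $s$ observations of channel $i$. For $i<N$, set

$$A=\sup_{s\ge n'}(\mu_i-\hat\mu_{i,s})^+,\qquad B=\sup_{s\ge n'}(\hat\mu_{i+1,s}-\mu_{i+1})^+ .$$

For $x>0$, Hoeffding's lemma makes $\exp\big(4xs(\mu_i-\hat\mu_{i,s})-2sx^2\big)$ a supermartingale in $s$. Ville's inequality gives $\Pr(A>x)\le e^{-2n'x^2}$, and likewise for $B$. Thus $2n'A^2$ and $2n'B^2$ are independent, and each is stochastically dominated by a unit exponential variable.

Misordering channels $i$ and $i+1$ after at least $n'$ observations of each requires $A+B\ge\epsilon$. This implies $2n'(A^2+B^2)\ge y$, where $y=n'\epsilon^2\ge4L/3$. By the tail of a sum of two unit exponentials, its probability is at most

$$(1+y)e^{-y}\le2e^{-3y/4}\le2e^{-L}=\eta/N .$$

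Summing over the SUs and the $N-1$ adjacent pairs adds at most $(N-1)\eta$. ∎

**Lemma 3.** *Suppose the CC phase ends with the SUs on distinct channels and all rankings correct. With conditional probability at least $1-(U-1)\eta$, no further collision occurs, and the SUs lock on distinct top channels within $T_{TR}$ slots.*

**Proof:** Restart the clock, and number the SUs by the channels $p_1<\dots<p_U$ that they hold. Put $D_k=M_k+\dots+M_{p_k}$, where $M_1=0$. Unless it has already locked, SU $1$ reaches channel $1$ at time $D_1$, and SU $k\ge2$ gives up channel $k$ at the end of slot $D_k$. Since $p_k>p_{k-1}$,

$$D_k\ge\sum_{i=k-1}^{p_{k-1}}M_{i+1}\ge D_{k-1}+N_{k-1}. \tag{4}$$

The times $D_k$ are determined by the CC phase. So by (1), with probability at least $1-(U-1)\eta$, for every $k\ge2$ channel $k-1$ is vacant in some slot of $W_k=(D_k-N_{k-1},D_k]$. Assume this. We prove by induction on time that:

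> For some $r\ge0$, SUs $1,\dots,r$ are locked on channels $1,\dots,r$ respectively, and each SU $k>r$ is unlocked and holds a channel of index at least $k$.

This is true initially. Unlocked SUs never meet, because the one that started on the better channel has shorter successive waits and so has moved at least as often. An unlocked SU $k$ listens on a channel of index at least $k-1$. Hence the only possible meeting is between the locked SU $r$ and SU $r+1$, while the latter holds channel $r+1$. It causes no collision, and a resulting lock preserves the statement. So does the arrival of SU $1$ on channel $1$.

The statement can therefore fail only if some SU $k\ge2$ gives up channel $k$ at time $D_k$. By the induction hypothesis, SU $k-1$ was locked by time $D_{k-1}$. By (4), it is on channel $k-1$ throughout $W_k$. SU $k$ listens there throughout $W_k$, since $M_k\ge N_{k-1}$. It therefore detects SU $k-1$ and locks, a contradiction.

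Thus each SU $k$ locks on channel $k$ by time $D_k\le\sum_{i=1}^NK(i-1)=T_{TR}$. ∎

**Theorem 1** ([1, Theorem 1]). *For every $\delta\in(0,1)$, with probability at least $1-\delta$, TSN satisfies, for all horizons $T$,*

$$R_T\le U\,[\,T_{RH}+T_{SH}(1-U/N)+T_{TR}\,].$$

**Proof:** The conclusions of the three lemmas all hold, except with probability at most

$$U\eta+(N+1)\eta+(U-1)\eta\le3N\eta=\delta .$$

Assume they hold, and let $\sigma=\max(\tau-1,T_{RH})$. The first $\sigma$ slots have total loss at most $UT_{RH}$. This follows from Lemma 1 if $\sigma=\tau-1$, and from $\ell_t\le U$ otherwise.

At most $T_{SH}=nN$ slots of the CC phase remain, and in them the SUs are on distinct seats. Each SU is outside the top channels in $N-U$ slots per cycle. These slots therefore have total loss at most $nU(N-U)=UT_{SH}(1-U/N)$.

The next $T_{TR}$ slots have total loss at most $UT_{TR}$, and all later slots have loss zero. ∎

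**Remark 1.** Lemma 1 of [1] asserts that the SUs are on distinct channels after $T_{RH}$ slots, except with probability $\delta/3$. This is false. Take $N=U=3$, $\theta=0.9$, all $\mu_i<1$, and the least admissible $T_{RH}$, so that $\delta/3<5\,(0.6)^{T_{RH}}$. With a probability $a>0$ independent of $\delta$, exactly two SUs settle in slot $1$. The third then lands on an owned seat in each of the next $T_{RH}$ slots with probability $(2/3)^{T_{RH}}$. For small $\delta$, we get $a(2/3)^{T_{RH}}>\delta/3$. The term $UT_{RH}$ is nevertheless valid because, by (2), slots in which settling is slow have small loss.

**Remark 2.** The pseudocode of [1], once a missing logarithm is restored, sets $N_j=\lceil\ln(\delta/3)/\ln(1-\hat\mu_j)\rceil$ from raw estimates. For this choice, no horizon-independent bound holds in general at confidence $1-\delta$.

Take $N=U=2$, $\theta=\epsilon=1/4$, the least admissible $T_{CC}$, $\mu_1=1-1/T_{CC}$ and $\mu_2=1/2$. With probability at least $1/4-\delta$, the conclusion of Lemma 2 holds and channel $1$ is vacant throughout the CC phase. Then $\hat\mu_1=1$. Whether $N_1$ is read as $0$ or $1$, the SU holding channel $2$ listens for at most two slots. With probability $T_{CC}^{-2}$, channel $1$ is busy in both, and the two SUs then share it forever. Since $T_{CC}=O(\log(1/\delta))$, we have $(1/4-\delta)T_{CC}^{-2}>\delta$ for small $\delta$.

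**Theorem 2** ([1, Theorem 2]). *On the event used in Theorem 1, $C_T\le UT_{RH}$ for all $T$.*

**Proof:** There are no collisions from slot $\tau$ to the end of the CC phase, and none afterwards by Lemma 3. Hence $C_T\le\sum_{t<\tau}\ell_t\le UT_{RH}$ by Lemma 1. ∎

## V. Conclusions and Future Works

The regret and collision bounds of TSN hold with the constants stated by Kumar et al. Random hopping may outlast $T_{RH}$ slots, but charging its loss to empty channels shows that it costs at most $UT_{RH}$ with high probability. We have not treated the dynamic algorithm TDN of [1]. It would be interesting to know whether the same charging argument applies when SUs arrive and leave.
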